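\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{On the backlog needed to exceed the Shannon capacity of random
access multicast under worst-case propagation delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Shannon capacity region of random access limits every
multicast protocol, including centralized protocols with complete feedback.
A fixed number of sources with Bernoulli arrivals share a slotted erasure
channel with multipacket reception. There are $M$ destinations in each of
finitely many classes, and each source-destination pair has a known integer
propagation delay smaller than $L$. Any code is allowed, but scheduling does
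not depend on payloads and no node relays data. Strictly inside the Shannon
capacity region, the mean backlog at each destination can be bounded
independently of $M$ and of the delays. At every rate outside that region and
strictly inside the time-sharing region, the optimal backlog for the worst
delays is of order $\min\{L,e^{\Theta(M)}\}$. Thus, for any number of sources,
the Shannon capacity region is the closure of the set of rates that can be
carried for all delays with backlog subexponential in $M$. For two sources and
independent uniform delays, the optimal backlog at those intermediate rates
passes from a constant to order $L$ when $M$ is of order $\log L$. For two
sources on the collision channel, exceeding the symmetric capacity by a small
$\gamma$ costs, for large $M$, a worst-case backlog whose logarithm is
$\gamma^2M$ up to powers of $\log(1/\gamma)$.
\end{abstract}

\section{Introduction}

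How closely does the Shannon capacity of a channel describe the traffic that
the channel can carry? For a single erasure link the description is exact. If
packets arrive more slowly than the capacity, a simple protocol keeps the queue
short. If they arrive faster, the queue grows without bound under every
protocol, with or without feedback.

For {\it random access} the answer is less satisfactory. The stability problem
for finitely many buffered sources with fixed transmission probabilities goes
back to Tsybakov and Mikhailov \cite{TM}. The capacity region of the collision
channel without feedback was found by Massey and Mathys \cite{MM}. It is not
convex, because unsynchronized sources cannot share time \cite{HH,Pol}. The
stable throughput and capacity regions agree for two sources \cite{RE}, for a
special family of correlated arrivals \cite{An}, and in a many-source limit
\cite{BMP}. Luo and Ephremides \cite{LE} studied the conjectured agreement for
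channels with multipacket reception (MPR). Shrader and Ephremides \cite{SE}
brought the question to {\it multicast}. They found the capacity region for two
sources and two destinations, and showed that retransmission can fall short of
it while random linear coding with long blocks approaches it.

These comparisons concern particular protocols, and they set a queueing model
with feedback against a capacity defined without feedback. With one
destination, other protocols use the same feedback to reach the full
time-sharing region \cite{HLR}. The Shannon capacity region of random access
might therefore seem to describe only the weakness of ALOHA.

The capacity model of \cite{SE} has a feature that suggests otherwise: every
source-destination pair has its own time offset. With one destination, sources
that learn their offsets can cancel them. With many destinations they cannot,
since transmissions that are separated at one destination may overlap at
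another. Very long frames still permit time sharing, but they create long
queues.

In this work we determine the order of those queues. We allow a central
controller that knows all delays and receives complete feedback, and we allow
any code, provided that the schedule does not depend on payloads and no node
relays data. With $M$ destinations per class and worst-case delays below $L$,
the optimal backlog is bounded strictly inside the Shannon capacity region. It
is of order $\min\{L,e^{\Theta(M)}\}$ at every rate outside that region and
strictly inside the time-sharing region. This holds for any fixed number of
sources and any reception probabilities. For two sources we also treat
independent uniform delays, and on the collision channel we find how the
exponent depends on the excess symmetric rate, up to logarithmic factors.

Earlier work on known propagation delays is mostly concerned with the rates
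that scheduling or alignment can reach \cite{GTY,CMS,MLY}. Collision networks
with unknown offsets are treated in \cite{Fan}. That bounded offsets do not
prevent time sharing over long blocks is due to Cover, McEliece and Posner
\cite{CMP}. We do not know of an earlier lower bound on backlog that takes
effect exactly at the Shannon boundary and holds for all schedules.

Our converse follows the idea in \cite{HH,Pol} of averaging over offsets, but
it must do so with only logarithmically many offsets. For two sources the tool
is the argument of Alon and Roichman for random Cayley graphs \cite{AR}. More
sources call for a hypergraph analogue, a subject studied in \cite{BR,CTZ}. We
use a union of many small product sets, which keeps the number of destinations
logarithmic in $L$ for every fixed number of sources. We do not settle the
classical conjecture for ALOHA with fixed transmission probabilities, which is
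a different statement.

\section{System model}\label{sec:model}

There are $N\ge2$ sources, indexed by $n$. The destinations, indexed by $m$,
form $H$ classes of $M$ destinations each, and every destination wants the data
of every source. Slots are indexed by the integers. At the start of each slot
$t\ge0$, a packet arrives at source $n$ with probability $\lambda_n$,
independently over sources and slots. Its payload is a vector of $u$ bits.

Let $X_n(t)=1$ if source $n$ transmits in slot $t$, and $X_n(t)=0$ otherwise.
Dummy transmissions are allowed, also before slot $0$. A transmission from $n$
reaches $m$ after $d_{nm}\in\{0,\ldots,L-1\}$ slots. The set of sources heard
at $m$ in slot $\tau$ is thus
\[
S_m(\tau)=\{n:X_n(\tau-d_{nm})=1\}.
\]
If $S_m(\tau)=S$ and $m$ belongs to class $h$, the packet from $n\in S$ is
received with probability $q^{(h)}_{n|S}$ and is otherwise erased. The channel
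uses fresh independent randomness in each slot. We put $q^{(h)}_{n|S}=0$ for
$n\notin S$ and assume only that $q^{(h)}_{n|\{n\}}>0$. The collision channel
has $H=1$, $q_{n|\{n\}}=1$, and $q_{n|S}=0$ for $|S|\ge2$.

A {\it policy} is run by a central controller. It knows the delays, the arrival
times, and the reception outcomes at all destinations in all earlier slots, and
it may randomize. In each slot it chooses which sources transmit and what
function each of them sends. A transmitted packet consists of $u$ bits and may
be any function of the payloads that have arrived at its source. The controller
does not see payloads, and all control information is given to the destinations
at no cost. As in \cite{SE}, therefore, no data is carried by timing.

The {\it backlog} $Q_{nm}(t)$ counts the packets that arrived at $n$ before
slot $t$ and that $m$ cannot decode from the transmissions made by $n$ before
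slot $t$. A packet is decodable if the received packets and the control
information determine it, whatever the payloads are. Time spent in flight is
not charged to the backlog. For a matrix $d$ of delays we define
\begin{equation}
B(\lambda,d)=\inf_{\rm policies}\ \max_{n,m}\ \limsup_{T\to\infty}
\frac1T\sum_{t=1}^{T}\E\,Q_{nm}(t),\qquad
B(\lambda;M,L)=\max_d B(\lambda,d).
\end{equation}

For an interval of slots $I=[s,t)$ with $s\ge0$, let $A_n(I)$ be the number of
arrivals at $n$ in $I$. Let $R_{nm}(I)$ be the number of packets sent by $n$ in
$I$ that $m$ receives. Every policy satisfies
\begin{equation}\label{eq:count}
Q_{nm}(t)\ge A_n(I)-R_{nm}(I).
\end{equation}
To see this, fix the control information and the payloads that arrived before
$s$. If $j$ of the packets that arrived in $I$ are decodable, their $2^{uj}$
possible values are distinguished by $R_{nm}(I)$ packets of $u$ bits. Hence
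$j\le R_{nm}(I)$.

We write $\|x\|$ for the distance from $x$ to the nearest integer and
$\mathbf e(x)=e^{2\pi ix}$.

\section{Shannon capacity region}

For $x\in[0,1]^N$ let
\begin{equation}
\mu_n^{(h)}(x)=\sum_S q^{(h)}_{n|S}\prod_{j\in S}x_j\prod_{j\notin S}(1-x_j).
\end{equation}
This function is affine and $1$-Lipschitz in each coordinate. The Shannon
capacity region of random access, in packets per slot, is
\begin{equation}\label{eq:C}
\cC=\Big\{\lambda\ge0:\ \text{for some }x,\quad
\lambda_n\le\min_h\mu_n^{(h)}(x)\ \text{ for all }n\Big\}.
\end{equation}
For $N=H=2$ this is the region of \cite[Cor.~2]{SE}. For a single destination
it is the region of \cite{MM} on the collision channel and of \cite{LE} with
MPR. We keep the name for all $N$ and $H$; our proofs use only the formula
(\ref{eq:C}).

The {\it time-sharing region} $\cT\supseteq\cC$ consists of the $\lambda\ge0$
for which some probability distribution $\pi$ on the sets of sources satisfies
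\begin{equation}\label{eq:T}
\lambda_n\le\min_h\sum_S\pi(S)\,q^{(h)}_{n|S}\quad\text{for all }n.
\end{equation}
Let $\cC^\circ$ and $\cT^\circ$ be the sets obtained by making the inequalities
in (\ref{eq:C}) and (\ref{eq:T}) strict. The closure of $\cC^\circ$ is $\cC$,
since all $\mu_n^{(h)}(x)$ are positive for $x\in(0,1)^N$. For two sources on
the collision channel, $\cC$ is given by $\sqrt{\lambda_1}+\sqrt{\lambda_2}\le1$
and $\cT$ by $\lambda_1+\lambda_2\le1$.

We measure the excess of a rate vector over capacity by
\begin{equation}\label{eq:gamma}
\gamma(\lambda)=\min_{x\in[0,1]^N}\ \max_{n,h}\
\big(\lambda_n-\mu_n^{(h)}(x)\big).
\end{equation}
By compactness, $\gamma(\lambda)>0$ exactly when $\lambda\notin\cC$.

\section{Stable throughput region}

If $\lambda\notin\cT$ and all delays are zero, (\ref{eq:count}) with $I=[0,t)$
shows that the total mean backlog grows linearly. Our main result describes
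what happens inside $\cT$. In Theorems \ref{th:main} and \ref{th:iid}, the
positive constants $c$ and $K$ depend only on $N$, $H$, the reception
probabilities, and $\lambda$.

\begin{theorem}\label{th:main}
The following hold for all $M,L\ge1$.
\begin{enumerate}
\item[(a)] If $\lambda\in\cC^\circ$, then $B(\lambda;M,L)\le K$. This is
achieved without feedback and without knowledge of the delays.
\item[(b)] If $\lambda\notin\cC$, then
$B(\lambda;M,L)\ge c\min\{L,e^{cM}\}-1$.
\item[(c)] If $\lambda\in\cT^\circ$, then
$B(\lambda;M,L)\le K\min\{L,e^{KM}\}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give a queueing characterization of the capacity region that
refers to no particular protocol.

\begin{cor}
The closure of the set of $\lambda$ for which
$\ln\big(1+\sup_LB(\lambda;M,L)\big)=o(M)$ as $M\to\infty$ is $\cC$.
\end{cor}

For two sources the delays need not be chosen adversarially.

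\begin{theorem}\label{th:iid}
Let $\lambda\in\cT^\circ\setminus\cC$, and let the $d_{nm}$ be independent and
uniform on $\{0,\ldots,L-1\}$.
\begin{enumerate}
\item[(a)] For any $N$ and any $\eta>0$ there is a constant $K_\eta$,
independent of $M$ and $L$, with the following property. If $L$ is large and
$M\le c\ln L$, then $B(\lambda,d)\le K_\eta$ with probability at least
$1-\eta$.
\item[(b)] If $N=2$, $L$ is large and $M\ge K\ln L$, then
$cL\le B(\lambda,d)\le KL$ with probability at least $1-1/L$.
\end{enumerate}
\end{theorem}

The last result shows how the exponent vanishes at the boundary of $\cC$.

\begin{theorem}\label{th:exp}
Consider two sources on the collision channel, with
$\lambda_1=\lambda_2=\frac14+\gamma$. There are absolute constants
$\gamma_0,c,K>0$ such that, for $0<\gamma\le\gamma_0$ and
$M\ge K\gamma^{-2}\ln(1/\gamma)$,
\[
c\,\gamma^2M\ \le\ \ln\sup_LB(\lambda;M,L)\ \le\ K\gamma^2M\ln^3(1/\gamma).
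\]
\end{theorem}

Section \ref{sec:ach} constructs policies and Section \ref{sec:conv} proves the
lower bounds. Theorem \ref{th:iid}(a) and the upper bound of Theorem
\ref{th:exp} are proved in the appendices.

\section{Stable throughput: random linear coding}\label{sec:ach}

All of our policies use the same code. Each transmitted packet is a modulo-2
combination of all packets that have arrived at its source so far, with
independent uniform coefficients. The analysis is the standard one for random
tree codes \cite{Sahai,SH}.

\begin{lemma}\label{lem:code}
Suppose that the variables $X_n(t)$ are independent of one another, of the
arrivals, and of the channel randomness. Suppose that for some
$\epsilon\in(0,1)$ and $P\ge0$, every interval $I$ of $s$ slots satisfies
\[
\E\,R_{nm}(I)\ge(\lambda_n+\epsilon)(s-P)\quad\text{for all }n,m.
\]
Then $B(\lambda,d)\le4P/\epsilon+K_0\epsilon^{-4}$, where $K_0$ is an absolute
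constant.
\end{lemma}

\begin{IEEEproof}
Fix $n$, $m$ and $t$. Let $t-\sigma$ be the arrival slot of the oldest packet
counted by $Q_{nm}(t)$, with $\sigma=0$ if there is none. Then
$Q_{nm}(t)\le\sigma$.

Fix $s\ge1$ and write $A=A_n([t-s,t))$ and $R=R_{nm}([t-s,t))$. If $\sigma=s$,
the kernel of the received coefficient matrix contains a binary vector whose
first nonzero entry belongs to the packet that arrived in slot $t-s$. There are
at most $2^A$ candidates for this vector. Given the arrivals and the
receptions, each candidate is orthogonal to the $R$ coefficient vectors
received from this interval with probability $2^{-R}$. Therefore
\[
\Pr\{\sigma=s\}\le\E\min\{1,2^{A-R}\}
\le\Pr\{A-R\ge-\epsilon s/4\}+2^{-\epsilon s/4}.
\]
Different slots at destination $m$ involve disjoint sets of the variables
$X_j(\cdot)$. So $A-R$ is a sum of $2s$ independent terms, each with range of
length one. For $s\ge4P/\epsilon$ its mean is at most
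$-\epsilon s+2P\le-\epsilon s/2$, and Hoeffding's inequality bounds the first
probability by $e^{-\epsilon^2s/16}$. Hence
\[
\E\sigma\le\frac{4P}{\epsilon}
+\sum_{s\ge1}s\big(e^{-\epsilon^2s/16}+2^{-\epsilon s/4}\big)
\le\frac{4P}{\epsilon}+K_0\epsilon^{-4}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}(a)]
Choose $x$ and $\epsilon>0$ with $\mu^{(h)}_n(x)\ge\lambda_n+\epsilon$ for all
$n,h$. Let source $n$ transmit with probability $x_n$ in every slot,
independently. Whatever the delays, Lemma \ref{lem:code} applies with $P=0$.
\end{IEEEproof}

To share time, we look for a frame length $1/\theta$ of which every delay is
nearly a multiple.

\begin{lemma}\label{lem:align}
For $\lambda\in\cT^\circ$ there are an integer $k\ge2$ and a constant $K_1$,
independent of $M$, $L$ and $d$, with the following property. If
$0<\theta\le1/k$ and $\|\theta d_{nm}\|\le1/k$ for all $n,m$, then
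$B(\lambda,d)\le K_1/\theta$.
\end{lemma}

\begin{IEEEproof}
Choose $\pi$ satisfying (\ref{eq:T}) with margin $2\epsilon>0$, and take
$k\ge3\cdot2^N/\epsilon$. Divide the circle $\mathbb R/\mathbb Z$ into arcs
$I_S$ of length $\pi(S)$. In slot $t$, let the set $S$ with $\theta t\in I_S$
transmit.

If $\theta\tau$ lies in $I_S$ at distance more than $1/k$ from its endpoints,
then $S_m(\tau)=S$ at every destination. As $\tau$ runs through $s\ge2/\theta$
consecutive integers, $\theta\tau$ crosses this shortened arc completely at
least $s\theta-2$ times. Each crossing contains at least
$(\pi(S)-2/k)/\theta-1$ slots. Thus $S_m(\tau)=S$ in at least
$(s-2/\theta)(\pi(S)-3/k)$ of the $s$ slots. Summing over $S$ gives
$\E R_{nm}(I)\ge(\lambda_n+\epsilon)(s-2/\theta)$, and this bound is trivial
for $s<2/\theta$. Now apply Lemma \ref{lem:code}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}(c)]
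The choice $\theta=1/(kL)$ gives $B\le K_1kL$. For the other bound we use
Dirichlet's pigeonhole argument. There are $D=NHM$ delays. Divide
$(\mathbb R/\mathbb Z)^D$ into $k^D$ cubes of side $1/k$. Among the numbers
$\theta_j=j/k^{D+1}$, $0\le j\le k^D$, two have their vectors
$(\theta_jd_{nm})_{n,m}$ in the same cube. Their difference $\theta$ lies in
$[k^{-D-1},1/k]$ and satisfies the hypothesis of Lemma \ref{lem:align}. Hence
$B\le K_1k^{NHM+1}$.
\end{IEEEproof}

\section{Stable throughput: converse for all policies}\label{sec:conv}

Put $\delta_{nm}=d_{1m}-d_{nm}$. The packets sent by the sources $n=1,\ldots,N$
in slots $t+\delta_{nm}$ all reach $m$ in the same slot, $t+d_{1m}$.

Let $\Delta$ be a list of $k$ integers. A {\it box} generated by $\Delta$ is a
family of $k^{N-1}$ destinations whose vectors
$(\delta_{2m},\ldots,\delta_{Nm})$ run through $\Delta^{N-1}$. When $N=2$,
every family of destinations is a box. We write
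$\hat\Delta(\theta)=k^{-1}\sum_{\delta\in\Delta}\mathbf e(\theta\delta)$.

Let $\nu$ be a probability distribution on the integers in $(-L,L)$ such that
\begin{equation}\label{eq:smooth}
\sum_\delta|\nu(\delta+1)-\nu(\delta)|\le2/L,
\end{equation}
and let $\hat\nu(\theta)=\sum_\delta\nu(\delta)\mathbf e(\theta\delta)$. We
call a class {\it $\beta$-mixing} for $\nu$ if it contains boxes generated by
lists $\Delta_1,\ldots,\Delta_J$ with
\begin{equation}\label{eq:mix}
\sup_\theta\ \frac1J\sum_{b=1}^J
\big|\hat\Delta_b(\theta)-\hat\nu(\theta)\big|^2\le\beta^2 .
\end{equation}
The supremum is outside the sum. Each box may be small, and hence badly
distributed at many frequencies, as long as few boxes are bad at any one
frequency.

\subsection{Mixing forces a large backlog}

\begin{lemma}\label{lem:conv}
Let $\gamma=\gamma(\lambda)>0$ and $L\ge64N^3H^2/\gamma^3$. If every class is
$\beta$-mixing for the same $\nu$, with $\beta\le\gamma/(4NH)$, then
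\[
B(\lambda,d)\ge\frac{\gamma^2L}{16N^2H}.
\]
\end{lemma}

\begin{IEEEproof}
Fix a policy, and let $B$ be its largest time-average mean backlog. For each
class $h$, let $\langle\cdot\rangle_h$ denote the average over a uniformly
chosen box of that class and a uniformly chosen destination in the box. Define
\[
\bar X_j(s)=\sum_\delta\nu(\delta)X_j(s+\delta),\qquad
X_j^b(s)=\frac1{|\Delta_b|}\sum_{\delta\in\Delta_b}X_j(s+\delta),
\]
and, using the boxes of class $h$,
\[
e_h(s)=\sum_{j=2}^N\frac1J\sum_{b=1}^J\big|X^b_j(s)-\bar X_j(s)\big|.
\]

{\it Step 1: the errors $e_h$ are small on average.} For $0\le s<T$, both
$X_j^b(s)$ and $\bar X_j(s)$ depend only on the restriction of $X_j$ to
$(-L,T+L)$. This restriction has squared $\ell_2$ norm at most $T+2L$. By
Parseval's identity and (\ref{eq:mix}),
\[
\sum_{s=0}^{T-1}\frac1J\sum_b\big|X^b_j(s)-\bar X_j(s)\big|^2
\le\beta^2(T+2L).
\]
The Cauchy-Schwarz inequality then gives
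\begin{equation}\label{eq:eh}
\frac1T\sum_{s=0}^{T-1}e_h(s)\le(N-1)\beta\sqrt{1+2L/T}.
\end{equation}
This holds on every sample path, so it is unaffected by feedback.

{\it Step 2: on a short window, the sources look independent.} Let
$\ell=\lfloor\gamma L/(2N)\rfloor$ and $W=[t,t+\ell)$ with $t\ge L$. For a
destination $m$ of class $h$ put
\[
F_{nm}(s)=\mu_n^{(h)}\big(X_1(s),X_2(s+\delta_{2m}),\ldots,
X_N(s+\delta_{Nm})\big).
\]
This equals $q^{(h)}_{n|S}$ for $S=S_m(s+d_{1m})$. Since $\mu_n^{(h)}$ is
affine in each coordinate and a box is a product set, the average of
$F_{nm}(s)$ over box $b$ is $\mu_n^{(h)}(X_1(s),X^b_2(s),\ldots,X^b_N(s))$. By
the Lipschitz property,
\[
\langle F_{nm}(s)\rangle_h\le
\mu_n^{(h)}\big(X_1(s),\bar X_2(s),\ldots,\bar X_N(s)\big)+e_h(s).
\]
Condition (\ref{eq:smooth}) implies $|\bar X_j(s+1)-\bar X_j(s)|\le1/L$. Define
the random vector
\[
x=\Big(\frac1\ell\sum_{s\in W}X_1(s),\ \bar X_2(t),\ldots,\bar X_N(t)\Big)
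\in[0,1]^N,
\]
which is the same for all $n$ and $h$. Replace $\bar X_j(s)$ by $\bar X_j(t)$,
sum over $W$, and use that $\mu_n^{(h)}$ is affine in its first coordinate.
This yields
\begin{equation}\label{eq:window}
\sum_{s\in W}\langle F_{nm}(s)\rangle_h\le
\ell\mu_n^{(h)}(x)+\frac{(N-1)\ell^2}{2L}+\sum_{s\in W}e_h(s).
\end{equation}

{\it Step 3: every window leaves a backlog.} Write
\[
A_n(W+\delta_{nm})=\lambda_n\ell+\xi_{nm},\qquad
R_{nm}(W+\delta_{nm})=\sum_{s\in W}F_{nm}(s)+\xi'_{nm}.
\]
The set $S_m(\tau)$ is fixed before the channel acts in slot $\tau$. So
$\xi'_{nm}$, like $\xi_{nm}$, is a sum of $\ell$ martingale differences of
variance at most $1/4$. Thus $\E(|\xi_{nm}|+|\xi'_{nm}|)\le\sqrt\ell$.

By (\ref{eq:gamma}), on every sample path some pair $(n,h)$ has
$\lambda_n-\mu_n^{(h)}(x)\ge\gamma$. Apply (\ref{eq:count}) and
(\ref{eq:window}) to this pair. Since backlogs and error terms are nonnegative,
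we may then sum them over all pairs:
\[
\sum_{n,h}\big\langle Q_{nm}(t+\ell+\delta_{nm})\big\rangle_h\ge
\gamma\ell-\frac{(N-1)\ell^2}{2L}-\sum_h\sum_{s\in W}e_h(s)
-\sum_{n,h}\big\langle|\xi_{nm}|+|\xi'_{nm}|\big\rangle_h .
\]
Take expectations, average over $L\le t<T$, and let $T\to\infty$. With
(\ref{eq:eh}) we obtain
\[
NHB\ge\gamma\ell-\frac{(N-1)\ell^2}{2L}-H(N-1)\beta\ell-NH\sqrt\ell .
\]
The hypotheses give $\ell\ge\gamma L/(4N)\ge16N^2H^2/\gamma^2$, and each of the
three subtracted terms is at most $\gamma\ell/4$. Hence
$B\ge\gamma\ell/(4NH)\ge\gamma^2L/(16N^2H)$.
\end{IEEEproof}

\subsection{Logarithmically many destinations suffice}

\begin{lemma}\label{lem:box}
Let $0<\beta\le1$ and $k=\lceil3/\beta^2\rceil$. If $M\ge13k^N\ln(26kL)$, there
are delays in $\{0,\ldots,L-1\}$ that make a class $\beta$-mixing for the
uniform distribution $\nu$ on $\{0,\ldots,L-1\}$.
\end{lemma}

\begin{IEEEproof}
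This $\nu$ satisfies (\ref{eq:smooth}). Let $J=\lfloor12k\ln(26kL)\rfloor+1$.
Draw $J$ lists of $k$ entries each, all entries independently from $\nu$.

For fixed $\theta$, the variables
$Y_b(\theta)=|\hat\Delta_b(\theta)-\hat\nu(\theta)|^2$ are independent, lie in
$[0,4]$, and have mean at most $1/k$. By the multiplicative Chernoff bound,
their average exceeds $2/k$ with probability at most
$e^{-J/(12k)}<1/(26kL)$. So some choice of lists has average at most $2/k$ at
all of $26kL$ equally spaced points of the circle. Since
$|Y_b'(\theta)|\le16\pi L$, the average is then at most $3/k\le\beta^2$
everywhere.

The boxes use $Jk^{N-1}\le M$ destinations. Give these destinations the delays
$d_{1m}=L-1$ and $d_{nm}=L-1-\delta_{nm}$ for $n\ge2$, and give any remaining
destinations zero delays.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}(b)]
Put $\gamma=\gamma(\lambda)$, $\beta=\gamma/(4NH)$,
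$k=\lceil3/\beta^2\rceil$, and
\[
L'=\min\Big\{L,\ \Big\lfloor\frac{e^{M/(13k^N)}}{26k}\Big\rfloor\Big\}.
\]
If $L'\ge64N^3H^2/\gamma^3$, give every class the delays of Lemma
\ref{lem:box}, with $L'$ in place of $L$. Lemma \ref{lem:conv} then gives
$B\ge\gamma^2L'/(16N^2H)$. Otherwise $\min\{L,e^{M/(13k^N)}\}$ is bounded by a
constant, and the claimed bound is nonpositive for small $c$.
\end{IEEEproof}

\subsection{Two sources with independent delays}

Let $N=2$ and let the delays be independent and uniform. The $\delta_{2m}$ are
then independent. Their common distribution $\nu$ is triangular with maximum
$1/L$, so it satisfies (\ref{eq:smooth}). Treat a whole class as one box,
generated by the list $\Delta$ of its $M$ values $\delta_{2m}$.

Fix $0<\beta\le1$. Hoeffding's inequality, applied to real and imaginary parts,
gives
\[
\Pr\{|\hat\Delta(\theta)-\hat\nu(\theta)|>\beta/2\}\le4e^{-M\beta^2/16}.
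\]
The derivative of $\hat\Delta-\hat\nu$ is at most $4\pi L$ in modulus. A union
bound over $\lceil4\pi L/\beta\rceil\le14L/\beta$ equally spaced points
therefore shows that
\begin{equation}\label{eq:AR}
\Pr\{\text{the class is not $\beta$-mixing}\}\le
\frac{56L}{\beta}\,e^{-M\beta^2/16}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{th:iid}(b)]
Take $\beta=\gamma(\lambda)/(8H)$. For large $K$ and $L$, (\ref{eq:AR}) shows
that all $H$ classes are $\beta$-mixing with probability at least $1-1/L$. The
lower bound follows from Lemma \ref{lem:conv}, and the upper bound from Theorem
\ref{th:main}(c).
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{th:exp}]
Here $\gamma(\lambda)=\gamma$, because
$\max_x\min\{x_1(1-x_2),x_2(1-x_1)\}=1/4$. Take $\beta=\gamma/8$ and
$L=\lfloor e^{\gamma^2M/2048}\rfloor$. If $M\ge K\gamma^{-2}\ln(1/\gamma)$ with
$K$ large, the right side of (\ref{eq:AR}) is less than one and
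$L\ge512/\gamma^3$. By Lemma \ref{lem:conv}, some delays then have
$B\ge\gamma^2L/64\ge e^{\gamma^2M/4096}$.
\end{IEEEproof}

\section{Numerical examples}

Consider two sources on the collision channel, for which the symmetric Shannon
capacity is $1/4$ per source.

Suppose first that there are four destinations, with
$\delta_{2m}=0,1,1000,2001$. Use frames of $100$ slots, in which source 1 takes
slots $0$ to $49$ and source 2 takes slots $51$ to $99$. Each $\delta_{2m}$ is
$0$ or $1$ modulo $100$, so no collision occurs anywhere. The sources deliver
$0.50$ and $0.49$ packets per slot, although the frame is much shorter than the
spread of the delays.

Now suppose that each value $\delta_{2m}=0,1,\ldots,L-1$ occurs once. The class
is $0$-mixing. At $\lambda_1=\lambda_2=0.35$, Lemma \ref{lem:conv} gives
$B\ge L/6400$ for $L\ge512{,}000$. At $\lambda_1=\lambda_2=0.24$, the backlog is
bounded independently of $L$. We have not tried to optimize the constants.

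\section{Discussion}

In multicast with unequal delays, the Shannon capacity region of random access
marks a limit for every policy in our model. Strictly inside it, uncoordinated
random access with random linear coding keeps the backlog bounded for any
number of destinations. Outside it, there are delays for which a central
controller with complete feedback needs a backlog of order
$\min\{L,e^{\Omega(M)}\}$. For fixed $M$ and $L$, all of $\cT^\circ$ remains
stable. It is the size of the backlog that identifies $\cC$.

Two questions remain open. First, for $N\ge3$ our converse uses delays with a
box structure. We have not proved Theorem \ref{th:iid}(b) for three or more
sources with fully independent delays. That problem is close to the deviation
problem for random Cayley hypergraphs \cite{BR}. Second, the constant $c$ in
our proof of Theorem \ref{th:main}(b) decays at least exponentially in $N$, and
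we do not know its true dependence on the number of sources.

\appendices

\section{Proof of Theorem \ref{th:iid}(a)}

Take $k$ and $K_1$ from Lemma \ref{lem:align}, and let $D=NHM$. The function
$\psi(y)=\max\{0,1-k\|y\|\}$ has nonnegative Fourier coefficients
$\hat\psi(r)$, with $\hat\psi(0)=1/k$ and $\sum_r\hat\psi(r)=1$. Put
\[
Z(\theta)=\psi(\theta)\prod_{n,m}\psi(\theta d_{nm}).
\]
Expand the product in Fourier series. Every term has a nonnegative integral, so
$\int_{-1/2}^{1/2}Z\ge k^{-D-1}$ for all delays.

For a single uniform delay $d$ we have $\E\psi(\theta d)=1/k+g(\theta)$, where
\[
g(\theta)=\sum_{r\ne0}\hat\psi(r)\,\frac1L\sum_{j=0}^{L-1}\mathbf e(rj\theta).
\]
Each normalized inner sum has $L^2$ norm $L^{-1/2}$ on the circle, so
$\int|g|\le L^{-1/2}$. Since $0\le\E\psi(\theta d)\le1$, independence gives
$\E Z(\theta)\le k^{-D}+D|g(\theta)|$. With $\theta_0=\eta/(4k)$, where we may
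assume $\eta<1$,
\[
\E\int_{|\theta|<\theta_0}Z\le2\theta_0k^{-D}+DL^{-1/2}.
\]
If $Z$ vanishes for all $\theta_0\le|\theta|\le1/2$, the integral on the left
is at least $k^{-D-1}$. By Markov's inequality this has probability at most
$\eta/2+Dk^{D+1}L^{-1/2}$. For $M\le\ln L/(4NH\ln k)$ and large $L$, that is at
most $\eta$.

Otherwise, since $Z$ is even, some $\theta\in[\theta_0,1/k]$ has
$Z(\theta)>0$. Lemma \ref{lem:align} then gives $B\le4kK_1/\eta$.
\hfill$\blacksquare$

\section{Proof of the upper bound in Theorem \ref{th:exp}}

Let $\delta_1,\ldots,\delta_M$ be the relative delays $\delta_{2m}$, which are
arbitrary integers. Set
\[
\epsilon=128\gamma\ln\frac1\gamma,\qquad r=\lceil12\epsilon^2M\rceil,\qquad
D=\binom{M+r-1}{r},\qquad P=4D,
\]
with $\gamma_0$ small enough that $\epsilon\le1/4$. We construct transmission
probabilities of period $P$ that are negatively correlated at every lag
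$\delta_m$.

{\it Step 1: a large Fourier coefficient.} We use the rank argument of Welch
\cite{Welch} and Alon \cite{Alon}. For a probability vector $w$ on the
destinations, let
\[
\rho=\max_{1\le j<2D}\Big|\sum_mw_m\mathbf e(j\delta_m/P)\Big| .
\]
The $2D$ unit vectors $v_j=(\sqrt{w_m}\,\mathbf e(j\delta_m/P))_m$,
$0\le j<2D$, have pairwise inner products of modulus at most $\rho$. Their
$r$th tensor powers lie in the space of symmetric tensors, of dimension $D$.
The Gram matrix of these powers thus has rank at most $D$ and trace $2D$.
Comparing its trace with its Frobenius norm gives
$(2D)^2\le D\,(2D+(2D)^2\rho^{2r})$, that is, $\rho^{2r}\ge1/(2D)$. Since
$D\le(e(M+r)/r)^r$,
\[
\rho^2\ge\frac{r}{2e(M+r)}\ge\epsilon^2 .
\]
This holds for every $w$. By the minimax theorem there are complex numbers
$c_j=|c_j|e^{i\phi_j}$, $1\le j<2D$, with $\sum_j|c_j|\le1$ and
\begin{equation}\label{eq:minimax}
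\mathrm{Re}\sum_jc_j\mathbf e(j\delta_m/P)\ge\epsilon\quad\text{for all }m.
\end{equation}

{\it Step 2: two correlated waveforms.} For phases $\omega_j$, let
\[
f(t)=\sum_j\sqrt{|c_j|}\cos\Big(\frac{2\pi jt}P+\omega_j\Big),\qquad
g(t)=\sum_j\sqrt{|c_j|}\cos\Big(\frac{2\pi jt}P+\omega_j+\phi_j\Big).
\]
Write $[\,\cdot\,]$ for the average over one period. The frequencies are
distinct and lie strictly between $0$ and $1/2$. Hence $[f]=[g]=0$ and
$[f^2]=[g^2]\le1/2$. By (\ref{eq:minimax}),
$[f(t)g(t+\delta_m)]\ge\epsilon/2$ for all $m$.

{\it Step 3: truncation.} We round by truncation, as in \cite{CW}. If the
$\omega_j$ are independent and uniform, then $\E e^{sf(t)}\le e^{s^2/4}$, and
so $\Pr\{|f(t)|>y\}\le2e^{-y^2}$. The same holds for $g$. Let
$a=2\sqrt{\ln(1/\epsilon)}$, and let $\tilde f,\tilde g$ be $f,g$ clipped to
$[-a,a]$. Then
\[
\E\big(f(t)-\tilde f(t)\big)^2\le\int_0^\infty4y\,e^{-(a+y)^2}dy
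\le2e^{-a^2}=2\epsilon^4,
\]
and likewise for $g$. We may therefore fix phases with
$[(f-\tilde f)^2]+[(g-\tilde g)^2]\le4\epsilon^4$. By the Cauchy-Schwarz
inequality,
\[
|[\tilde f]|,\ |[\tilde g]|\le2\epsilon^2,\qquad
[\tilde f(t)\tilde g(t+\delta_m)]\ge\epsilon/2-4\epsilon^2 .
\]

{\it Step 4: the schedule.} In slot $t$, let source 1 transmit with probability
$(1+\tilde f(t)/a)/2$ and source 2 with probability $(1-\tilde g(t)/a)/2$, all
independently. The mean reception rates of the two sources at destination $m$,
averaged over a period, are
\[
\frac14\Big[\Big(1\pm\frac{\tilde f(t)}a\Big)
\Big(1\pm\frac{\tilde g(t+\delta_m)}a\Big)\Big],
\]
with upper signs for source 1 and lower signs for source 2. For small
$\gamma_0$, both are at least
\[
\frac14+\frac{\epsilon}{4a^2}\Big(\frac12-4\epsilon-4\epsilon a\Big)
\ge\frac14+\frac{\epsilon}{64\ln(1/\epsilon)}\ge\frac14+2\gamma .
\]
Lemma \ref{lem:code} applies with margin $\gamma$ and gives
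$B\le16D/\gamma+K_0\gamma^{-4}$. Finally,
\[
\ln D\le r\ln\big(e(1+M/r)\big)\le2(12\epsilon^2M+1)\ln(1/\epsilon).
\]
For $M\ge\gamma^{-2}\ln(1/\gamma)$ it follows that
$\ln B\le K\gamma^2M\ln^3(1/\gamma)$, whatever the delays.
\hfill$\blacksquare$

\end{document}
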